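# On the Choice of the Regularization Parameter when the Noise Level May Be Exceeded

Claude

*Autonomous unpublished manuscript*

For ill-posed linear equations with noise of bounded $s$-th moment, we determine all Hölder convergence rates in the $r$-th mean, $1\le r<s$, that one method can attain simultaneously over a bounded range of smoothness. They are attained by iterated Tikhonov regularization of sufficiently high order with the smallest root of Engl's discrepancy equation, for explicit exponents. If the spectrum has no large gaps, this rule can be tuned to match any given method, up to a constant factor, on all source sets in that range at once. A related rule does the same for the worst-case error at all noise levels at once.

## 1. INTRODUCTION

Throughout, $T:X\to Y$ is a bounded linear operator between real separable Hilbert spaces whose range $R(T)$ is not closed, and $T^\dagger$ is its Moore–Penrose inverse. We wish to recover $x=T^\dagger y$, $y\in D(T^\dagger)$, from data $z=y+e$. Smoothness is measured by the sets

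$$X_\nu:=R((T^*T)^\nu),\qquad M_{\nu,L}:=\{(T^*T)^\nu w:\ \|w\|\le L\},\qquad X_\infty:=\bigcap_{\nu>0}X_\nu .$$

Fix an integer $j\ge2$. Iterated Tikhonov regularization of order $j$ gives $x_\alpha:=x^j_\alpha$, where

$$x^0_\alpha=0,\qquad (T^*T+\alpha I)x^{i}_\alpha=T^*z+\alpha x^{i-1}_\alpha\quad(1\le i\le j). \tag{1.1}$$

For noise with $\|e\|\le\delta$, Engl [5] proposed to determine $\alpha$ from

$$\rho_j(\alpha):=\|T^*Tx_\alpha-T^*z\|^2=\delta^p\alpha^{-q}. \tag{1.2}$$

He found exponents $p,q>0$ for which the error is $O(\delta^{2j/(2j+1)})$ if $0\ne x\in X_j$. Rules of this type go back to Arcangeli [1]; see [16, 14] for other variants and their rates.

The exponents in (1.2) are tuned to one degree of smoothness. Gfrerer's rule [7], in contrast, gives the optimal rate $O(\delta^{2\nu/(2\nu+1)})$ on $X_\nu$ for all $\nu\le j$, so that (1.2) might seem obsolete. But the right-hand side of (1.2) grows as $\alpha$ decreases: the more a parameter would amplify the noise, the more evidence the rule demands before using it. This caution is wasted if the bound $\|e\|\le\delta$ is certain. We ask whether there is a noise model for which it is exactly right.

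Suppose that $e$ is random, that only

$$\mathbb E\|e\|^s\le\delta^s \tag{1.3}$$

is known, and that the error is measured in the $r$-th mean, where

$$1\le r<s<\infty,\qquad \theta:=r/s .$$

We show (Theorem 2.5) that, for $\nu$ ranging over a subset of $]0,j-1]$, a single method can converge like $O(\delta^{\gamma(\nu)})$, $\gamma(\nu)>0$, on each $X_\nu$ if and only if

$$\frac{\gamma(\nu)}{2\nu}+(1-\theta)\gamma(\nu)+\theta\,\Gamma\le1\quad\text{for all these }\nu,\qquad \Gamma:=\sup\gamma. \tag{1.4}$$

All such rates are attained by (1.2) with

$$q=\frac{2r-s}{s-r},\qquad p=\frac{2(s-r\Gamma)}{s-r}. \tag{1.5}$$

For $s<2r$ we have $q>0$, and this is Engl's rule with a new choice of exponents. For $s\ge2r$ we have $-1<q\le0$, and we take the smallest root. Condition (1.4) is necessary for every $T$, even if the constants may depend on $x$ and the method only has to cope with one particular symmetric noise distribution that it knows.

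Section 3 contains non-asymptotic statements for operators without large spectral gaps. For every measurable method $\Phi\not\equiv0$, some rule $\rho_j(\alpha)=c\alpha^{-q}$ is as good as $\Phi$ under (1.3), up to a constant factor, on all $M_{\nu,L}$ with $\nu\le j-1$ (Theorem 3.1). There is also a deterministic counterpart: for every map $\Phi:Y\to X$, some parameter choice for (1.1) matches the worst-case error of $\Phi$ up to a constant factor, simultaneously for all noise levels and all $M_{\nu,L}$ with $\nu\le j-\frac12$ (Theorem 3.3).

By Bakushinskii's theorem [2], worst-case convergence requires some information on the noise level. Raus [15] and Hämarik and Raus [8] gave rules that still converge if the ratio of the true to the supposed level stays bounded. The use of a smallest root is taken from [15], whose rule corresponds to the borderline case $p=2$, $q=-1$. The loss of an a priori choice under a misjudged level is analysed in [3]. For averages of repeated measurements, Harrach, Jahn and Potthast [9] obtained mean square rates for a priori choices with known smoothness. They showed that the discrepancy principle can diverge in mean square, and that an emergency stop restores convergence if fourth moments exist.

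That ignorance of the smoothness can have a price in the mean was discovered by Lepskii [10]. For inverse problems with Gaussian white noise, the price found in [17, 12] is at most logarithmic. Our upper bounds use Lepskii's comparison argument (cf. [13]), and our lower bound uses the idea behind the constrained risk inequalities of [10, 4]. To our knowledge, the region (1.4), the optimality of (1.2) for it, and the comparison theorems of Section 3 are new.

## 2. OPTIMAL CONVERGENCE RATES IN THE MEAN

Let $E(\cdot)$ be the spectral measure of $T^*T$, and put $S_\alpha:=\alpha(T^*T+\alpha I)^{-1}$. Induction in (1.1) gives (cf. [5, 11])

$$x_\alpha=g_\alpha(T^*T)T^*z,\qquad g_\alpha(\lambda)=\frac1\lambda\Big[1-\Big(\frac{\alpha}{\alpha+\lambda}\Big)^j\Big],\qquad \rho_j(\alpha)=\|S_\alpha^jT^*z\|^2. \tag{2.1}$$

With $x_\infty:=0$ and $S_\infty:=I$, both $x_\alpha$ and $S_\alpha$ are norm continuous on $]0,\infty]$. The function

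$$b(\alpha):=\|S_\alpha^{j-1}x\|$$

is nondecreasing and bounded by $\|x\|$. Since $\|S_\alpha^k(T^*T)^\nu\|\le\alpha^\nu$ for $0<\nu\le k$, we have

$$b(\alpha)\le L\alpha^\nu\qquad\text{for }x\in M_{\nu,L},\ 0<\nu\le j-1. \tag{2.2}$$

We first collect some standard estimates.

**LEMMA 2.1.** *Let $\eta:=\|z-y\|$. For all $\alpha>0$,*

$$\|x_\alpha-x\|\le\|S_\alpha^jx\|+\sqrt j\,\frac{\eta}{\sqrt\alpha}\le b(\alpha)+\sqrt j\,\frac{\eta}{\sqrt\alpha}, \tag{2.3}$$

$$\frac{\sqrt{\rho_j(\alpha)}}{\alpha}\le b(\alpha)+\frac{\eta}{2\sqrt\alpha},\qquad \rho_j(\alpha)\le\frac\alpha4\|z\|^2, \tag{2.4}$$

$$\Big\|\frac{dx_\alpha}{d\alpha}\Big\|\le j\,\frac{\sqrt{\rho_j(\alpha)}}{\alpha^2}. \tag{2.5}$$

*Proof.* We have $T^*z=T^*Tx+T^*e$, and therefore

$$x-x_\alpha=S_\alpha^jx-g_\alpha(T^*T)T^*e. \tag{2.6}$$

From $0\le\lambda g_\alpha(\lambda)\le1$ and $g_\alpha(\lambda)\le j/\alpha$ we get $\lambda g_\alpha(\lambda)^2\le j/\alpha$, which proves (2.3). The bounds (2.4) follow from (2.1), $\|S_\alpha T^*T\|\le\alpha$ and $\|S_\alpha T^*\|\le\sqrt\alpha/2$. Differentiation of $g_\alpha$ gives $dx_\alpha/d\alpha=-j\alpha^{-2}S_\alpha^{j+1}T^*z$, and hence (2.5). ∎

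Now let $q>-1$ and $c>0$. By (2.4), $\alpha^q\rho_j(\alpha)$ extends by zero at $\alpha=0$ to a continuous function of $(\alpha,z)\in[0,\infty[\times Y$. We can thus define $\hat\alpha$ as the smallest root of

$$\rho_j(\alpha)=c\,\alpha^{-q}, \tag{2.7}$$

with $\hat\alpha:=\infty$ if there is no root, and put

$$\Phi_{c,q}(z):=x_{\hat\alpha}.$$

Since $\hat\alpha$ is lower semicontinuous in $z$, the map $\Phi_{c,q}$ is Borel measurable. The rule (1.2) is the case $c=\delta^p$.

Two power functions are associated with (2.7):

$$\psi(\alpha):=c^{1/2}\alpha^{-(q+2)/2},\qquad A(\eta):=\eta\,(\eta^2/c)^{1/(2q+2)}.$$

For $\alpha,\eta>0$ they satisfy

$$\frac{\eta}{\sqrt\alpha}\le\psi(\alpha)\iff A(\eta)\le\frac{\eta}{\sqrt\alpha}, \tag{2.8}$$

because both inequalities say that $\eta^2\alpha^{q+1}\le c$.

The next estimate assumes no bound on the noise. Its first term depends only on the solution, and its second only on the actual size of the noise.

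**PROPOSITION 2.2.** *For all $y\in D(T^\dagger)$ and $z\in Y$, with $x=T^\dagger y$,*

$$\|\Phi_{c,q}(z)-x\|\le3j\inf_{\beta>0}\,[\,b(\beta)+\psi(\beta)\,]+\sqrt j\,A(\|z-y\|). \tag{2.9}$$

*Proof.* Fix $\beta>0$ and let $\eta=\|z-y\|$.

Suppose first that $\beta\le\hat\alpha$. For $\alpha<\hat\alpha$ we have $\sqrt{\rho_j(\alpha)}\le\alpha\psi(\alpha)$, so that (2.5) yields

$$\|x_{\hat\alpha}-x_\beta\|\le j\int_\beta^\infty\psi(\alpha)\frac{d\alpha}\alpha=\frac{2j}{q+2}\,\psi(\beta)\le2j\,\psi(\beta).$$

By (2.8), $\eta/\sqrt\beta\le\psi(\beta)+A(\eta)$. Together with (2.3), this gives

$$\|x_{\hat\alpha}-x\|\le b(\beta)+(2j+\sqrt j)\,\psi(\beta)+\sqrt j\,A(\eta).$$

Suppose next that $\hat\alpha<\beta$. Then $\hat\alpha$ solves (2.7), and (2.4) gives

$$\psi(\hat\alpha)\le b(\beta)+\frac{\eta}{2\sqrt{\hat\alpha}}.$$

If $\eta/\sqrt{\hat\alpha}\le\psi(\hat\alpha)$, it follows that $\eta/\sqrt{\hat\alpha}\le2b(\beta)$. Otherwise $\eta/\sqrt{\hat\alpha}\le A(\eta)$ by (2.8). In both cases (2.3) shows that

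$$\|x_{\hat\alpha}-x\|\le(1+2\sqrt j)\,b(\beta)+\sqrt j\,A(\eta).$$

Since $\beta$ was arbitrary, (2.9) follows. ∎

For a Borel map $\Phi:Y\to X$ and $M\subset N(T)^\perp$, let

$$\mathcal E(\Phi,M,\delta):=\sup\big(\mathbb E\|\Phi(Tx+e)-x\|^r\big)^{1/r},$$

where the supremum is over all $x\in M$ and all random $e$ satisfying (1.3). Since $\Phi_{c,q}(z)$ depends only on $T^*z$, our bounds for this map remain valid when $Tx$ is replaced by any $y$ with $T^\dagger y=x$.

**COROLLARY 2.3.** *Let $0<\Gamma\le1$, let $p,q$ be given by (1.5), and let $0<\nu\le j-1$ and $L>0$. Then*

$$\mathcal E(\Phi_{\delta^p,q},M_{\nu,L},\delta)\le6jL\Big(\frac{\delta^p}{L^2}\Big)^{\nu/(2\nu+q+2)}+\sqrt j\,\delta^\Gamma=O(\delta^{\gamma^*(\nu)}),$$

*where*

$$\gamma^*(\nu):=\min\Big\{\Gamma,\ \frac{2\nu(1-\theta\Gamma)}{1+2\nu(1-\theta)}\Big\}. \tag{2.10}$$

*Proof.* We have $q+1=r/(s-r)$ and $q+2=s/(s-r)$. For $c=\delta^p$ this gives $A(\eta)=\delta^\Gamma(\eta/\delta)^{s/r}$, so that $\mathbb E\,A(\|e\|)^r\le\delta^{r\Gamma}$ under (1.3). In (2.9), use (2.2) and choose $\beta$ with $L\beta^\nu=\psi(\beta)$. Minkowski's inequality then gives the estimate. Finally, $p\nu/(2\nu+q+2)$ equals the second entry of the minimum in (2.10). ∎

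To show that these rates cannot be improved, we construct a noise distribution that depends only on $T$ and $s$.

Since $R(T)$ is not closed, the spectrum of $T^*T$ contains points $\lambda_n$ with $0<\lambda_n\le2^{-n^2}$ and $\lambda_{n+1}<\lambda_n/4$. Choose unit vectors $v_n$ in the range of $E([\lambda_n/2,2\lambda_n])$, and put

$$\sigma_n:=\|Tv_n\|,\qquad u_n:=Tv_n/\sigma_n.$$

The intervals are disjoint, so $(v_n)$ and $(u_n)$ are orthonormal. Moreover, $v_n\in X_\infty$ and $\lambda_n/2\le\sigma_n^2\le2\lambda_n$.

Let $\zeta_1,\zeta_2,\dots$ be independent real random variables with the density

$$f(t):=c_0\,(1+|t|)^{-s-1}\,\big(\log(2+|t|)\big)^{-2},$$

where $c_0$ is the normalizing constant. Their $s$-th moment is finite. By Minkowski's inequality, we can fix $c_1>0$ such that

$$\xi:=c_1\sum_{n=1}^\infty2^{-n}\zeta_nu_n \tag{2.11}$$

satisfies $\mathbb E\|\xi\|^s\le1/4$. Thus $e=\delta\xi$ is symmetric and satisfies (1.3), and

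$$\mathbb P(\|\xi\|\le1)\ge3/4. \tag{2.12}$$

**PROPOSITION 2.4.** *Let $\nu,\gamma>0$, and let $\Phi_\delta:Y\to X$, $\delta>0$, be Borel maps. Assume that for each $x\in X_\nu$ there is an $N\in\mathbb N$ with*

$$\mathbb P\big(\|\Phi_\delta(Tx+\delta\xi)-x\|\le N\delta^\gamma\big)\ge\tfrac34\qquad\text{for all }0<\delta\le1/N. \tag{2.13}$$

*Then $\gamma\le2\nu/(2\nu+1)$. If, in addition, $\Gamma>0$ and*

$$\big(\mathbb E\|\Phi_\delta(Tx+\delta\xi)-x\|^r\big)^{1/r}=O(\delta^\Gamma)\qquad\text{for each }x\in X_\infty, \tag{2.14}$$

*then*

$$\frac{\gamma}{2\nu}+(1-\theta)\gamma+\theta\,\Gamma\le1. \tag{2.15}$$

*Proof.* We first make the constant in (2.13) locally uniform. For $a\in\ell^2$ let

$$x(a):=\sum_na_n\sigma_n^{2\nu}v_n.$$

The vectors $\sigma_n^{2\nu}(T^*T)^{-\nu}v_n$ are orthogonal and have norm at most $4^\nu$, so $x(a)\in X_\nu$. With $\tau_n:=2^n\sigma_n^{2\nu+1}/c_1$ we have $(\tau_n)\in\ell^2$ and

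$$Tx(a)+\delta\xi=\delta c_1\sum_n2^{-n}\Big(\zeta_n+\frac{a_n\tau_n}{\delta}\Big)u_n. \tag{2.16}$$

Denote the distribution of (2.16) by $P_{a,\delta}$. Since $f$ is even and decreases in $|t|$, we have $\frac12\int|f(t-m)-f(t)|\,dt\le f(0)|m|$. The total variation distance of two product measures is at most the sum of the distances of their factors. Hence, for every Borel set $G\subset Y$,

$$|P_{a,\delta}(G)-P_{a',\delta}(G)|\le\frac{f(0)}{\delta}\sum_n\tau_n|a_n-a_n'|. \tag{2.17}$$

Let $F_N$ be the set of those $a\in\ell^2$ for which (2.13) holds with $x=x(a)$. If $a$ is a limit of elements of $F_N$ and $\delta\le1/N$, then (2.17) and the continuity of $x(\cdot)$ give

$$P_{a,\delta}\big(\{z:\|\Phi_\delta(z)-x(a)\|\le N\delta^\gamma+1/k\}\big)\ge\tfrac34\qquad\text{for all }k\in\mathbb N.$$

Letting $k\to\infty$ shows that $F_N$ is closed. The sets $F_N$ cover $\ell^2$, so by Baire's theorem one of them contains a closed ball of some radius $\varepsilon>0$. We fix this $N$. After shrinking the ball, we may assume that its centre $a^0$ has finite support. Then $\bar x:=x(a^0)\in X_\infty$.

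We now compare $\bar x$ with its perturbations in the direction $v_n$. Define $\delta_n$, $m_n$ and $\omega$ by

$$5N\delta_n^\gamma=\varepsilon\sigma_n^{2\nu},\qquad m_n:=\frac{\varepsilon\tau_n}{\delta_n},\qquad\omega:=1-\gamma-\frac\gamma{2\nu}.$$

Then $\delta_n\to0$, and since $n/|\log\sigma_n|\to0$,

$$m_n=\delta_n^{-\omega+o(1)}. \tag{2.18}$$

Let $n$ be so large that $\delta_n\le1/N$, and put

$$G_n:=\{z:\ \|\Phi_{\delta_n}(z)-\bar x\|>N\delta_n^\gamma\}.$$

For $\frac12\le t\le1$, let $a^t$ arise from $a^0$ by adding $t\varepsilon$ to the $n$-th coordinate. Then $a^t\in F_N$ and $\|x(a^t)-\bar x\|\ge\frac52N\delta_n^\gamma$. Consequently,

$$P_{a^0,\delta_n}(G_n)\le\tfrac14,\qquad P_{a^t,\delta_n}(G_n)\ge\tfrac34\quad(\tfrac12\le t\le1). \tag{2.19}$$

By (2.17) this forces $m_n\ge1/(2f(0))$. Hence $\omega\ge0$ by (2.18), which is the first assertion.

For the second assertion we bound $P_{a^0,\delta_n}(G_n)$ from below. The average of $P_{a^t,\delta_n}$ over $t\in[\frac12,1]$ is obtained from $P_{a^0,\delta_n}$ by replacing the density $f$ of $\zeta_n$ with

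$$f_n(u):=\frac2{m_n}\int_{m_n/2}^{m_n}f(u-m)\,dm.$$

For $|u|\le2m_n$ we have

$$f_n(u)\le\frac2{m_n}\le\frac{2}{m_nf(2m_n)}\,f(u).$$

For $|u|>2m_n$ we have $f_n(u)\le f(u/2)\le Cf(u)$, with $C$ depending only on $s$. As $m_n$ is bounded away from zero, there is a constant $C'$ such that $f_n\le K_nf$ everywhere, where

$$K_n:=C'm_n^s\big(\log(2+m_n)\big)^2=\delta_n^{-s\omega+o(1)}.$$

Averaging the second inequality in (2.19) now gives $P_{a^0,\delta_n}(G_n)\ge3/(4K_n)$. Thus

$$\mathbb E\|\Phi_{\delta_n}(T\bar x+\delta_n\xi)-\bar x\|^r\ge(N\delta_n^\gamma)^r\,\frac3{4K_n}=\delta_n^{\,r\gamma+s\omega+o(1)}.$$

Comparison with (2.14) yields $r\gamma+s\omega\ge r\Gamma$, which is (2.15). ∎

We can now describe all attainable rates.

**THEOREM 2.5.** *Let $1\le r<s<\infty$, $\theta=r/s$ and $j\ge2$. Let $J$ be a nonempty subset of $]0,j-1]$, let $\gamma:J\to\,]0,1]$, and put $\Gamma=\sup\gamma$. The following statements are equivalent.*

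(a) *There are Borel maps $\Phi_\delta:Y\to X$ such that, with $\xi$ from (2.11),*

$$\big(\mathbb E\|\Phi_\delta(Tx+\delta\xi)-x\|^r\big)^{1/r}=O(\delta^{\gamma(\nu)})$$

*for each $\nu\in J$ and each $x\in X_\nu$.*

(b) *The inequality (1.4) holds for all $\nu\in J$.*

(c) *With $p,q$ from (1.5), the choice of the smallest root of (1.2) satisfies*

$$\mathcal E(\Phi_{\delta^p,q},M_{\nu,L},\delta)=O(\delta^{\gamma(\nu)})$$

*for each $\nu\in J$ and each $L>0$.*

*Proof.* Assume (a), and let $\nu,\mu\in J$. Markov's inequality gives (2.13) with the exponent $\gamma(\nu)$. Since $X_\infty\subset X_\mu$, (2.14) holds with the exponent $\gamma(\mu)$. Applying Proposition 2.4 and taking the supremum over $\mu$, we obtain (b).

Condition (b) says that $\gamma\le\gamma^*$ on $J$, so it implies (c) by Corollary 2.3. Finally, (c) implies (a), because $\delta\xi$ satisfies (1.3). ∎

Rules that adapt to all degrees of smoothness under the bound $\|e\|\le\delta$ behave very differently.

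**COROLLARY 2.6.** *Let $\nu>0$, and let the Borel maps $\Phi_\delta$ satisfy*

$$\sup_{\|e\|\le\delta}\|\Phi_\delta(Tx+e)-x\|=O(\delta^\gamma)$$

*for each $x\in X_\nu$ and each $\gamma<2\nu/(2\nu+1)$. Then (2.14) fails for every $\Gamma>2\nu/(2\nu+1)$. In particular, if the hypothesis holds for arbitrarily small $\nu$, then (2.14) fails for every $\Gamma>0$.*

*Proof.* By (2.12), the hypothesis implies (2.13). Let $\gamma$ tend to $2\nu/(2\nu+1)$ in (2.15). ∎

Thus, however large $s$ is, the rules of Morozov and Gfrerer have no Hölder rate in the mean that is valid on all of $X_\infty$ under (1.3). This cannot be repaired by a logarithmic safety factor, or by any emergency stop that preserves their deterministic rates.

*Remark 2.7.* Let $J=\,]0,j-1]$. By Theorem 2.5, every attainable $\gamma$ lies below one of the functions (2.10) with $\Gamma=2\mu/(2\mu+1)$, $\mu\in J$. These functions are attainable, and none of them lies below another, because raising $\Gamma$ lowers $\gamma^*(\nu)$ for small $\nu$. They are therefore exactly the rate functions that cannot be improved. In terms of $\mu$, (1.5) reads

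$$\frac{q+2}{q+1}=\frac sr,\qquad p=2+\frac{2(q+1)}{2\mu+1}.$$

So $q$ is fixed by the tail of the noise, and $p$ selects the one smoothness $\mu$ at which the deterministic rate is retained. Every pair with $q>-1$ and $2<p<2q+4$ is optimal in this sense for suitable $r,s$ and all sufficiently large $j$.

As an example, take the root mean square error, three moments and $\mu=1$. The rule is $\rho_2(\alpha)=\delta^{10/3}/\alpha$. It gives $O(\delta^{2/3})$ on $X_1$ and $O(\delta^{5/12})$ on $X_{1/2}$, and no method with the first rate has a better exponent in the second. The a priori choice $\alpha=\delta^{2/3}$ gives the exponent $1/3$ on $X_{1/2}$.

The proof of Proposition 2.4 also applies to $r=s$, where (1.4) becomes $\gamma(\nu)\le2\nu(1-\Gamma)$. By (2.3), these rates are attained by the a priori choice $\alpha=\delta^{2(1-\Gamma)}$, which is the formal limit of (1.2) as $q\to\infty$.

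*Remark 2.8.* Equation (2.7) need not be solved exactly. If $T^*z=0$, take $\hat\alpha=\infty$. Otherwise start from $\alpha=(c/\|z\|^2)^{1/(q+1)}$, double $\alpha$ until $\alpha^q\rho_j(\alpha)\ge c$, and call the result $\hat\alpha$. For $q\le0$, stop with $\hat\alpha=\infty$ as soon as $\alpha^q\|T^*z\|^2\le c$. The search terminates because $\rho_j$ increases to $\|T^*z\|^2$.

By (2.4), and because $\alpha^{-2j}\rho_j(\alpha)$ decreases, we have $\alpha^q\rho_j(\alpha)\le2^{q+2j}c$ for all $\alpha<\hat\alpha$. Also, $\hat\alpha^q\rho_j(\hat\alpha)\ge c$ if $\hat\alpha<\infty$. The proof of Proposition 2.2 uses nothing else about $\hat\alpha$, so (2.9) persists with $3j$ replaced by $3j\,2^{j+q/2}$.

## 3. COMPARISON WITH ARBITRARY METHODS

Theorem 2.5 concerns exponents as $\delta\to0$. To compare the errors themselves, we use the condition that, for some $\kappa>1$,

$$E([\lambda/\kappa,\lambda])\ne0\qquad\text{for all }0<\lambda\le\|T\|^2. \tag{3.1}$$

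For compact $T$ this means that the ratios of consecutive singular values are bounded. Choosing $h$ in the range of this projection, we see that for all $\nu,L>0$ and $0<\lambda\le\|T\|^2$ there is an

$$h\in M_{\nu,L}\quad\text{with}\quad\|h\|=L(\lambda/\kappa)^\nu,\quad\|Th\|\le\sqrt\lambda\,\|h\|. \tag{3.2}$$

Under (3.1), one number is enough to match a given method: its mean error when the solution is zero.

**THEOREM 3.1.** *Assume (3.1). Let $1\le r<s<\infty$, $q=(2r-s)/(s-r)$ and $\delta>0$. For every Borel map $\Phi:Y\to X$, $\Phi\not\equiv0$, there is a $c>0$ such that*

$$\mathcal E(\Phi_{c,q},M_{\nu,L},\delta)\le13j\,(4\kappa)^\nu\,\mathcal E(\Phi,M_{\nu,L},\delta)$$

*for all $0<\nu\le j-1$ and all $L>0$. If $\varepsilon:=\mathcal E(\Phi,\{0\},\delta)$ is finite, one can take $c=\delta^{2q+4}\varepsilon^{-2q-2}$.*

*Proof.* If $\varepsilon=\infty$, there is nothing to prove, so let $\varepsilon<\infty$. Given $z\in Y$, consider the noise that equals $z$ with probability $\max\{1,\|z\|/\delta\}^{-s}$ and is zero otherwise. It satisfies (1.3), so that

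$$\|\Phi(z)\|\le\varepsilon\max\{1,\|z\|/\delta\}^{s/r}. \tag{3.3}$$

In particular, $\varepsilon>0$. The stated value of $c$ gives $A(\eta)=\varepsilon(\eta/\delta)^{s/r}$.

Let $D:=\mathcal E(\Phi,M_{\nu,L},\delta)$, so that $D\ge\varepsilon$. Define $\beta$ by $L\beta^\nu=\psi(\beta)$, and put $\lambda:=\min\{\beta,\|T\|^2\}$. For $x\in M_{\nu,L}$, the infimum in (2.9) is at most $2L\beta^\nu$ by (2.2). Since $\psi$ vanishes at infinity, it is also at most $\|x\|\le L\|T\|^{2\nu}$. Hence

$$\mathcal E(\Phi_{c,q},M_{\nu,L},\delta)\le6jL\lambda^\nu+\sqrt j\,D. \tag{3.4}$$

Take $h$ as in (3.2), with $\lambda/4$ in place of $\lambda$. Then

$$\|Th\|/\sqrt\beta\le\|h\|/2\le\psi(\beta),$$

and (2.8) gives $A(\|Th\|)\le\|h\|/2$. Using the exact data $Th$ and (3.3), we find

$$\|h\|\le D+\|\Phi(Th)\|\le D+\max\{D,\|h\|/2\}.$$

Therefore $\|h\|\le2D$, that is, $L\lambda^\nu\le2(4\kappa)^\nu D$. Inserting this into (3.4) completes the proof. ∎

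*Remark 3.2.* The exponent $q$ cannot be lowered, whether or not (3.1) holds. Let $-1<q'<q$ and $c>0$. With $\lambda_n,\sigma_n,u_n$ from Section 2, consider the data

$$z_n:=\eta_nu_n,\qquad\eta_n:=3^{j+1}c^{1/2}\lambda_n^{-(q'+1)/2}.$$

On $[\lambda_n/2,2\lambda_n]$ we have $\frac13\le\lambda_n/(\lambda_n+\lambda)\le\frac23$. Hence $\sqrt{\rho_j(\lambda_n)}\ge3^{-j-1}\eta_n\sqrt{\lambda_n}$, so that $\hat\alpha\le\lambda_n$. It follows that

$$\|\Phi_{c,q'}(z_n)\|\ge\frac{\eta_n}{3\sigma_n}\ge C\,\eta_n^{(q'+2)/(q'+1)}$$

with $C>0$ independent of $n$. The last exponent exceeds $s/r$, and $\eta_n\to\infty$. By (3.3), $\mathcal E(\Phi_{c,q'},\{0\},\delta)=\infty$ for every $\delta>0$.

The moment condition entered the proof of Theorem 3.1 by forcing the response to pure noise to grow at most like a power. We finally allow an arbitrary response, and thereby dispense with a noise model. For any map $\Phi:Y\to X$, let

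$$\Delta(\Phi,M,\eta):=\sup\{\|\Phi(z)-x\|:\ x\in M,\ \|z-Tx\|\le\eta\},$$

$$A_\Phi(t):=\sup_{\|z\|\le t}\|\Phi(z)\|\in[0,\infty].$$

Given $z$, put $d(\beta):=\|Tx_\beta-z\|$, and call $\alpha\in\,]0,\infty]$ *admissible* if

$$\|x_\alpha-x_\beta\|\le4A_\Phi\big(d(\beta)/2\big)\qquad\text{for all }\beta\in[\alpha,\infty]. \tag{3.5}$$

The value $\infty$ is admissible. Since $g_\alpha(\lambda)$ decreases in $\alpha$, every value above an admissible one is admissible.

Let $\tilde\alpha$ be the infimum of the admissible values, and put $\tilde\Phi(z):=x_{\tilde\alpha}$ if $\tilde\alpha>0$. If $\tilde\alpha=0$, put $\tilde\Phi(z):=T^\dagger z$ for $z\in D(T^\dagger)$, and $\tilde\Phi(z):=0$ otherwise. This rule depends on $\Phi$ only through the nondecreasing function $A_\Phi$.

**THEOREM 3.3.** *For every map $\Phi:Y\to X$, all $0<\nu\le j-\frac12$ and all $L,\eta>0$,*

$$\Delta(\tilde\Phi,M_{\nu,L},\eta)\le5\,\Delta(\Phi,M_{\nu,L},\eta)+2\sqrt j\,L^{1/(2\nu+1)}\eta^{2\nu/(2\nu+1)}. \tag{3.6}$$

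*If (3.1) holds, then also*

$$\Delta(\tilde\Phi,M_{\nu,L},\eta)\le\big(5+2\sqrt j\,\kappa^\nu\big)\,\Delta(\Phi,M_{\nu,L},\eta). \tag{3.7}$$

*Proof.* Write $M=M_{\nu,L}$, and assume that $D:=\Delta(\Phi,M,\eta)$ is finite. Since $0\in M$, we have $A_\Phi(\eta)\le D$. For $h\in M$ and $t\ge0$,

$$\|Th\|\le\eta\quad\Longrightarrow\quad\|h\|\le D, \tag{3.8}$$

$$\|Th\|\le\eta+t\quad\Longrightarrow\quad\|h\|\le D+A_\Phi(t). \tag{3.9}$$

Indeed, in (3.8) both $h$ and $-h$ lie within $D$ of $\Phi(0)$. In (3.9) there is a $z'$ with $\|z'\|\le t$ and $\|z'-Th\|\le\eta$, so that $h$ lies within $D$ of $\Phi(z')$.

Let $x\in M$ and $z=Tx+e$ with $\|e\|\le\eta$, and put $h_\beta:=S_\beta^jx\in M$. By (2.6),

$$z-Tx_\beta=Th_\beta+\big(I-Tg_\beta(T^*T)T^*\big)e,$$

where $g_\infty:=0$. The operator in parentheses has norm at most $1$, whence

$$\big|\,d(\beta)-\|Th_\beta\|\,\big|\le\eta. \tag{3.10}$$

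The function $\|Th_\beta\|$ increases continuously from $0$ to $\|Tx\|$. If $\|Tx\|>\eta$, choose $\beta_0$ with $\|Th_{\beta_0}\|=\eta$; otherwise let $\beta_0:=\infty$. Put $V:=\eta\sqrt{j/\beta_0}$.

For $\beta_0\le\alpha\le\beta\le\infty$ we have $0\le S_\beta^j-S_\alpha^j\le S_\beta^j$ and $0\le g_\alpha-g_\beta\le g_\alpha$ as functions of $T^*T$. Therefore (2.6) gives

$$\|x_\alpha-x\|\le\|h_\alpha\|+V,\qquad\|x_\alpha-x_\beta\|\le\|h_\beta\|+V. \tag{3.11}$$

We claim that

$$\|\tilde\Phi(z)-x\|\le5D+2V. \tag{3.12}$$

Suppose first that $\tilde\alpha\le\beta_0$. By (3.10), $d(\beta_0)\le2\eta$, so that (3.5) gives $\|x_\alpha-x_{\beta_0}\|\le4D$ for $\tilde\alpha<\alpha\le\beta_0$. It follows that

$$\|\tilde\Phi(z)-x_{\beta_0}\|\le4D.$$

For $\tilde\alpha>0$ this holds by continuity. For $\tilde\alpha=0$ we use that, as $\alpha\to0$, $x_\alpha\to T^\dagger z$ if $z\in D(T^\dagger)$, while $\|x_\alpha\|\to\infty$ otherwise [6, Theorem 4.1]. By (3.8) and (3.11), $\|x_{\beta_0}-x\|\le D+V$, and (3.12) follows.

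Suppose next that $\tilde\alpha>\beta_0$, and let $\beta_0\le\alpha<\tilde\alpha$. Since $\alpha$ is not admissible, there is a $\beta>\alpha$ with

$$4A_\Phi\big(d(\beta)/2\big)<\|x_\alpha-x_\beta\|\le\|h_\beta\|+V.$$

By (3.10) we may apply (3.9) to $h=h_\beta/2$ and $t=d(\beta)/2$. This yields

$$\tfrac12\|h_\beta\|\le D+\tfrac14\big(\|h_\beta\|+V\big),$$

and thus $\|h_\alpha\|\le\|h_\beta\|\le4D+V$. Letting $\alpha\uparrow\tilde\alpha$ and using (3.11), we obtain (3.12) in this case as well.

It remains to estimate $V$, which vanishes if $\beta_0=\infty$. Otherwise let $\lambda:=(\eta/L)^{2/(2\nu+1)}$. Since $\nu+\frac12\le j$, we have $\eta=\|Th_{\beta_0}\|\le L\beta_0^{\nu+1/2}$. Hence $\beta_0\ge\lambda$ and

$$V\le\sqrt j\,L\lambda^\nu=\sqrt j\,L^{1/(2\nu+1)}\eta^{2\nu/(2\nu+1)}.$$

This proves (3.6).

If $\beta_0<\infty$, we also have $\eta<\|Tx\|\le L\|T\|^{2\nu+1}$, so that $\lambda<\|T\|^2$. Under (3.1), the element $h$ of (3.2) satisfies $\|Th\|\le\eta$, and (3.8) gives $L\lambda^\nu\le\kappa^\nu D$. Therefore $V\le\sqrt j\,\kappa^\nu D$, and (3.7) follows from (3.12). ∎
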